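\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{braket}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Quantum Differential Privacy Does Not Compose,\\ Even for Compatible Measurements}
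\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two differentially private algorithms can always be run privately on the same classical database. On a quantum database there is no canonical way to run two mechanisms together. Alabi and Nuradha showed that a badly chosen joint implementation can leak everything, which leaves open whether a good one exists.

We show that it need not. For every $\varepsilon>0$ we construct two $\varepsilon$-private measurements that are jointly measurable, yet for which \emph{every} joint implementation is blatantly non-private. Any $(\varepsilon',\delta')$-private procedure, with $\varepsilon'$ bounded, that reproduces their output distributions with errors $\eta_1$ and $\eta_2$ must have $\delta'+\eta_1+\eta_2\ge 1-o(1)$. This trade-off is optimal, and it holds even when accuracy and privacy are required only on unentangled databases.

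We also locate the onset of the failure. With $n$ users it occurs at $\varepsilon\asymp n^{-1/2}$ for product databases and at $\varepsilon\asymp n^{-1}$ for general databases. In contrast, two compatible yes/no measurements compose for every $n$, up to a small error in their marginals.

Thus incompatibility is not the only obstacle to reusing quantum data privately. The correlations needed to reconcile two measurements can be forced to depend on a single person's record.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

The composition theorem of differential privacy (DP) lets a curator reuse a database. If two analyses are each $\varepsilon$-private, then running both with independent randomness is $2\varepsilon$-private~\cite{DMNS06}. Most of private algorithm design rests on this fact, and one would like the same tool for quantum differential privacy (QDP)~\cite{ZY17,AR19,HRF23}.

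Alabi and Nuradha~\cite{AN26} observed that the quantum question depends on how mechanisms are combined. In \emph{tensor-product composition}, each mechanism receives its own input. In \emph{general joint composition}, the mechanisms share one input, and a composition is any channel with the prescribed marginals. The second model is the one that describes reuse of a quantum database, which cannot be copied. For this model they gave two perfectly private channels with a joint implementation that reveals the input~\cite[Theorem~4.1]{AN26}, and they attributed the failure to measurement incompatibility.

That example exhibits one bad implementation. Its marginals are constant, so they also have a perfectly private implementation. The same happens classically with the key and the ciphertext of a one-time pad. Indeed, the classical theorem asserts only that \emph{some} implementation is private, namely the independent one. Its quantum counterpart is therefore the following question.
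\begin{quote}
\emph{If two private mechanisms can be run together on a quantum database, can they be run together privately?}
\end{quote}

We prove that the answer is no, under conditions that are very favorable to the curator. There are only two mechanisms, both known in advance. Their outputs are classical. They satisfy pure QDP with arbitrarily small $\varepsilon$, on all inputs. They are exactly compatible. The curator may use any quantum procedure, may get each marginal wrong by a constant, and needs to be accurate and private only on product states.

The idea is to make the one-time pad compulsory. One measurement outputs a key. The other outputs an encryption of a secret obtained from a quantum particle on a graph of large girth. The two are compatible because only a tree-shaped piece of the graph is active, and a joint measurement can be built by orienting that tree toward a root. The active piece depends very slowly on the users' records, so each measurement is private. Any joint measurement, however, must in effect orient the tree, and the decrypted secret displays the orientation. No consistent choice of orientation is insensitive to every individual record.

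\subsection{Contributions}

\begin{itemize}
\item \textbf{A no-go theorem for all implementations.}
Theorem~\ref{thm:main} gives two compatible $(\varepsilon,0)$-QDP measurements that have no private joint implementation, even an approximate one. For example, with $n$ users and $\varepsilon=n^{-0.49}$, every implementation whose marginal errors and $\delta'$ are at most $0.3$ has privacy loss $\varepsilon'=\Omega(\log n)$ on product databases. Classically the loss would be $2n^{-0.49}$.

\item \textbf{The optimal trade-off.}
The theorem shows that $\delta'+\eta_1+\eta_2\ge 1-o(1)$. This is matched by a trivial strategy that randomly drops the first measurement, drops the second, or gives up privacy. For $k$ compatible measurements, the best private strategy can be to run just one of them (Corollary~\ref{cor:k}).

\item \textbf{Sharp thresholds.}
Composition fails on product databases once $\varepsilon\sqrt n\to\infty$, and on general databases once $\varepsilon n\to\infty$. Proposition~\ref{prop:small} shows that neither scale can be lowered.

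\item \textbf{A composition theorem for two bits.}
Two compatible yes/no measurements have an approximate joint implementation with privacy loss $O(\varepsilon)$, at any fixed accuracy and in every dimension (Theorem~\ref{thm:bits}).
\end{itemize}

\section{Preliminaries and Definitions}
\label{sec:prelim}

\subsection{Notation and Conventions}

Hilbert spaces have finite dimension, $\|\cdot\|$ is the operator norm, $\preceq$ is the positive semidefinite order, and $\tr=\Tr/\dim$ is the normalized trace. A \emph{measurement} is a POVM $M=\{M_a\}$ with finitely many outcomes, viewed as a channel with classical output.

We use two standard probabilistic tools~\cite{AS16}.
\begin{itemize}
\item \emph{The Azuma--Hoeffding inequality.} If $|X_t|\le H$ and $\E[X_t\mid X_1,\dots,X_{t-1}]\ge0$ for $t=1,\dots,T$, then $\Pr[\frac1T\sum_tX_t<-\zeta]\le e^{-\zeta^2T/(8H^2)}$.
\item \emph{The Lov\'asz local lemma.} Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but $D$ of the events, counting itself. If $epD\le1$, then with positive probability none of them occurs.
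\end{itemize}

\subsection{Databases and Privacy}

A \emph{database} is a state on $\mathcal H_1\otimes\cdots\otimes\mathcal H_n$, where $\mathcal H_j$ holds the record of user $j$. It is a \emph{product database} if it has the form $\rho_1\otimes\cdots\otimes\rho_n$. Two databases are \emph{neighbors}, written $\rho\sim\sigma$, if $\Tr_j\rho=\Tr_j\sigma$ for some $j$. This includes all pairs related by a channel on one record, which is the relation used in~\cite{AR19,GQ26}. Neighboring product databases differ in one factor.

\begin{definition}[Quantum differential privacy~\cite{ZY17,HRF23}]
A measurement $M$ is \emph{$(\varepsilon,\delta)$-QDP on a class $\calS$} of databases if, for all neighbors $\rho,\sigma\in\calS$ and all sets $S$ of outcomes,
\[
\sum_{a\in S}\Tr(M_a\rho)\le e^\varepsilon\sum_{a\in S}\Tr(M_a\sigma)+\delta .
\]
When no class is named, $\calS$ consists of all databases.
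\end{definition}

A measurement is $(\varepsilon,0)$-QDP if, for each outcome $a$ and user $j$, there is an operator $Z$ acting trivially on record $j$ such that
\begin{equation}
\label{eq:sandwich}
e^{-\varepsilon/2}Z\preceq M_a\preceq e^{\varepsilon/2}Z .
\end{equation}
This is because $\Tr(Z\rho)=\Tr(Z\sigma)$ whenever $\Tr_j\rho=\Tr_j\sigma$.

In the other direction, fix a state $\tau_j$ for each record and let $\mathsf E_j(Y)=I_j\otimes\Tr_j(\tau_jY)$. These maps are positive and unital, and they commute. Every $\rho$ is a neighbor of $\tau_j\otimes\Tr_j\rho$, so an $(\varepsilon,0)$-QDP measurement satisfies
\begin{equation}
\label{eq:necessary}
e^{-\varepsilon}\,\mathsf E_j(M_a)\preceq M_a\preceq e^{\varepsilon}\,\mathsf E_j(M_a).
\end{equation}

\subsection{Joint Implementations}

\begin{definition}[Compatibility and accuracy]
Measurements $M=\{M_a\}$ and $N=\{N_b\}$ are \emph{compatible} if some measurement $G=\{G_{ab}\}$ has $\sum_bG_{ab}=M_a$ and $\sum_aG_{ab}=N_b$.

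More generally, a measurement $G=\{G_{ab}\}$ is \emph{$(\eta_1,\eta_2)$-accurate on $\calS$} if, on every database in $\calS$, its first output is within total variation distance $\eta_1$ of the output of $M$, and its second output is within $\eta_2$ of the output of $N$. Both notions extend to $k$ measurements in the obvious way.
\end{definition}

\begin{remark}[Scope of the model]
Take any general joint channel for $M$ and $N$ in the sense of~\cite[Definition~2.7]{AN26}. Reading its two outputs in the computational basis gives a measurement $G$ that has the same marginals and is at least as private. A sequential procedure also defines such a $G$, whatever instruments, ancillas and intermediate corrections it uses. A lower bound for all $G$ therefore covers every way of running the two measurements.
\end{remark}

\subsection{Roadmap}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:nogo} states and proves the no-go theorem. Section~\ref{sec:positive} proves the positive results that mark its boundary.

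\section{Related Work}
\label{sec:related}

\paragraph{Tensor-product composition.}
Composition on product inputs is studied in~\cite{ZY17,HRF23,AN26}. Nuradha et al.~\cite{NBHWX26} recently obtained the classical basic composition rule for approximate QDP in that model. For entangled inputs, Bhalerao, Nuradha and Leditzky~\cite{BNL26} prove a composition theorem in a high-privacy regime, and Guan and Qin~\cite{GQ26} show that the classical rule for disjoint data fails against global measurements. Li, Guan and Ying~\cite{LGY26} show that a reference system can break the privacy of a single channel. These failures rely on quantum outputs. Our mechanisms have classical outputs and satisfy~\eqref{eq:sandwich}, which is unaffected by adding a reference system.

\paragraph{Composition on a shared input.}
Besides~\cite{AN26}, the closest work is by Aaronson and Rothblum~\cite[Appendix~13]{AR19}. They raise the question of composing private measurements on one state, where the difficulty is that privacy places no constraint on the post-measurement state. They prove a limited composition result for gentle measurements. They also suggest that implementations preserving privacy under composition may always exist when $\varepsilon\ll1/\sqrt n$. Our results show that, for accurate implementations, $1/\sqrt n$ is a true barrier on product databases, and that on entangled databases the barrier is already at $1/n$.

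\paragraph{Joint measurability and operator algebras.}
See~\cite{GHKPU23} for a survey of compatibility. Systems of operator inequalities can be solvable in a large algebra but not in a subalgebra containing their coefficients. This phenomenon is tied to the weak expectation property~\cite{Kav12}, and it inspired our construction. Splitting the edges of a tree according to a root is a familiar device in harmonic analysis on free groups; see, e.g.,~\cite{HP93}. Our proofs use no theorem from this literature.

\paragraph{Other ingredients.}
Lemma~\ref{lem:pointer} adapts the $\Z_2$-homology covers used by Arzhantseva, Guentner and \v{S}pakula~\cite{AGS12}. The product states in Lemma~\ref{lem:encoding} follow the decoy-state method of quantum key distribution~\cite{Hwa03}. The recursion in Theorem~\ref{thm:bits} is modeled on Ando's treatment of the numerical radius~\cite{And73}.

\paragraph{The present result in context.}
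The earlier negative results concern a particular way of combining mechanisms. We know of none that excludes every implementation of mechanisms that are compatible.

\section{Why Composition Fails for Every Joint Implementation}
\label{sec:nogo}

\subsection{The No-Go Theorem}

\begin{theorem}[Compatible private measurements with no private composition]
\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Let $T\ge1$ be an integer and $\varepsilon\in(0,1]$, and suppose that either
\begin{itemize}
\item[\textup{(P)}] $n\ge C^T/\varepsilon+CT/\varepsilon^2$ and $\calS$ is the class of product databases, or
\item[\textup{(G)}] $n\ge C^T/\varepsilon$ and $\calS$ is the class of all databases.
\end{itemize}
Then there are record spaces for $n$ users and measurements $M,N$, with $32^T$ outcomes each, such that:
\begin{enumerate}
\item $M$ and $N$ are $(\varepsilon,0)$-QDP on all databases;
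\item $M$ and $N$ are compatible;
\item every measurement that is $(\eta_1,\eta_2)$-accurate on $\calS$ and $(\varepsilon',\delta')$-QDP on $\calS$ satisfies
\begin{equation}
\label{eq:main}
\delta'+\eta_1+\eta_2\ \ge\ 1-C\,e^{\varepsilon'-cT}.
\end{equation}
\end{enumerate}
\end{theorem}

Given $n$ and $\varepsilon$, one may take $T$ of order $\min\{\varepsilon^2n,\log n\}$ in case (P), and of order $\log(\varepsilon n)$ in case (G). For fixed $\varepsilon'$, the right side of~\eqref{eq:main} then tends to $1$ as $\varepsilon\sqrt n\to\infty$ or $\varepsilon n\to\infty$, respectively.

\begin{remark}[The trade-off is optimal]
Let $M,N$ be compatible and $(\varepsilon,0)$-QDP, and let $\delta'+\eta_1+\eta_2=1$. With probability $\eta_2$, measure only $M$ and give a fixed second output. With probability $\eta_1$, measure only $N$ and give a fixed first output. Otherwise use an exact joint measurement. This procedure is $(\eta_1,\eta_2)$-accurate and $(\varepsilon,\delta')$-QDP.
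\end{remark}

The next three subsections prepare the proof. Throughout, $\zeta=10^{-6}$ and $\nu=1-\zeta$.

\subsection{A Compulsory One-Time Pad}

Let $\Gamma$ be a finite simple $16$-regular graph whose edges are properly colored by $\Z_{16}$. Such graphs exist with arbitrarily large girth: take the bipartite double cover of a regular graph of large girth~\cite{ES63} and split it into perfect matchings. Let $(\gamma_l)_{l\in\Z_{16}}$ be pairwise anticommuting Hermitian unitaries on $\C^{256}$, and put
\[
\calL=\C^{256}\otimes\C^{V(\Gamma)} .
\]
For edge weights $f:E(\Gamma)\to[0,1]$ and a color $i$, let
\[
u_i(f)=\sum_{\{w,w'\}\text{ of color }i}f(\{w,w'\})\,\big(\ket w\!\bra{w'}+\ket{w'}\!\bra w\big).
\]
For $a=(l,s)$ and $b=(z,r)$ in $\Z_{16}\times\{\pm1\}$, define the traceless Hermitian operators
\[
K_a=s\,\gamma_l\otimes I,\qquad Y_b(f)=\frac r8\sum_{i\in\Z_{16}}\gamma_{z+i}\otimes u_i(f).
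\]
Each color class is a matching, so
\begin{equation}
\label{eq:lipschitz}
\|Y_b(f)-Y_b(f')\|\le2\max_e|f(e)-f'(e)| .
\end{equation}

\begin{lemma}[Compatibility on forests]
\label{lem:forest}
If the support of $f$ is a forest, then $\{(I+K_a)/32\}_a$ and $\{(I+Y_b(f))/32\}_b$ are the marginals of a measurement $G^f$ on $\calL$. In particular, $\|Y_b(f)\|\le1$.
\end{lemma}

\begin{proof}
Choose a root in each tree. Let $D_i$ be the sum of $\frac12\proj w+\frac1{32}\proj{w'}$ over the forest edges of color $i$, where $w$ is the child and $w'$ is the parent. Since $\frac12\cdot\frac1{32}=(\frac18)^2$, we have $D_i\succeq\pm\frac18u_i(f)$.

A vertex has at most one parent and at most $16$ children, so $\sum_iD_i\preceq I$. Add the difference to $D_0$, so that $\sum_iD_i=I$. The operators $P_{i,\pm}=\frac12(D_i\pm\frac18u_i(f))$ then form a measurement. Set
\[
G^f_{(l,s),(z,r)}=\frac{I+s\gamma_l}{32}\otimes P_{l-z,\,sr}.
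\]
Summing over $(z,r)$ gives $(I+K_{(l,s)})/32$. Summing over $(l,s)$ gives
\[
\frac1{32}\sum_i\Big(I\otimes D_i+\frac r8\,\gamma_{z+i}\otimes u_i(f)\Big)=\frac{I+Y_{(z,r)}(f)}{32}.
\]
This operator is positive for both signs $r$, which gives the norm bound.
\end{proof}

In $G^f$, the first output is a key, and the second is the outcome of $P$ encrypted with that key. The ciphertext does not depend on the choice of roots, but the plaintext $l-z$ does. The next lemma will show that every joint measurement has a similar plaintext. It concerns a single edge, whose endpoints span a qubit with Pauli operator $X$.

\begin{lemma}[A witness on one edge]
\label{lem:witness}
For all $l,l'\in\Z_{16}$ and $s,r\in\{\pm1\}$, the following operator on $\C^{256}\otimes\C^2$ is positive semidefinite:
\[
W=64\,(I-s\gamma_l)\otimes I-r\,\gamma_{l'}\otimes X+\one[l=l']\;I\otimes\Big(2\proj0+\tfrac12\proj1\Big)+\tfrac1{128}I .
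\]
\end{lemma}

\begin{proof}
If $l\ne l'$, then $\gamma_l\otimes I$ and $\gamma_{l'}\otimes X$ anticommute. Hence
\[
\|64s\,\gamma_l\otimes I+r\,\gamma_{l'}\otimes X\|=\sqrt{64^2+1}\le64+\tfrac1{128}.
\]
If $l=l'$, the first term of $W$ is positive semidefinite. On each eigenspace of $\gamma_l$, the next two terms sum to $\left(\begin{smallmatrix}2&\pm1\\\pm1&1/2\end{smallmatrix}\right)\succeq0$.
\end{proof}

\subsection{Sharing a Vertex Among Classical Records}

We now let classical records determine $T$ vertices of $\Gamma$. Any simultaneous step of these vertices can be made by a single user, but small coalitions cannot move them far. For $v\in V(\Gamma)^T$ and $\bi\in\Z_{16}^T$, let $v^{\bi}$ be obtained by moving each $v_t$ along its edge of color $i_t$.

\begin{lemma}[Shared pointer]
\label{lem:pointer}
Let $R\ge1$ be an integer, let $\Gamma$ have girth greater than $8R+1$, and let $n_0=100\cdot256^TR$. There are finite record alphabets for $n_0$ users, a nonempty set $\calP$ of classical databases, a map $v:\calP\to V(\Gamma)^T$, and weights $f_{x,t}:E(\Gamma)\to[0,1]$ for every classical database $x$ and every $t\le T$, such that:
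\begin{enumerate}
\item every $f_{x,t}$ is supported on a forest;
\item changing one record of $x$ changes each value of $f_{x,t}$ by at most $1/R$;
\item if $x\in\calP$, then $f_{x,t}=1$ on all edges at $v(x)_t$;
\item for each $\bi\in\Z_{16}^T$ there is an involution $x\mapsto x^{\bi}$ of $\calP$ that changes exactly one record and satisfies $v(x^{\bi})=v(x)^{\bi}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda$ be the graph on $V(\Gamma)^T$ with edges $\{v,v^{\bi}\}$. It is simple and $Q$-regular, where $Q=16^T$.

\paragraph{Step 1: Assign edges to users.}
Give each edge of $\Lambda$ to an independent uniformly random user. Call a path with $4R$ edges \emph{bad} if its edges have at most $2R$ distinct owners. A given path is bad with probability at most
\[
p=\binom{n_0}{2R}\Big(\frac{2R}{n_0}\Big)^{4R}\le\Big(\frac{2eR}{n_0}\Big)^{2R}=\Big(\frac e{50}\Big)^{2R}Q^{-4R}.
\]
It shares an edge with at most $D=(4R)^2Q^{4R}$ paths of the same length. Since $epD\le16eR^2(e/50)^{2R}\le1$, the local lemma gives an assignment with no bad path. Fix one.

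\paragraph{Step 2: Define the pointer.}
A database is a subset $x\subseteq E(\Lambda)$. The record of a user says which of that user's edges belong to $x$. Let $d(x,y)$ count the records in which $x$ and $y$ differ.

Let $\partial x\in\mathbb F_2^{V(\Lambda)}$ be the vector of degree parities of $x$, and fix a vertex $v_*$ of $\Lambda$. Let $\calP$ consist of those $x$ with $\partial x=\one_{v_*}+\one_v$ for some vertex $v$, and call this vertex $v(x)$. The empty set belongs to $\calP$. Define $x^{\bi}$ by toggling the edge $\{v(x),v(x)^{\bi}\}$. This gives property~4.

Suppose that $y,y'\in\calP$ satisfy $d(y,y')\le2R$ and $v(y)\ne v(y')$. Their symmetric difference has exactly two vertices of odd degree, namely $v(y)$ and $v(y')$. It therefore contains a path between them. That path has at most $2R$ owners, so it has fewer than $4R$ edges. Projecting to coordinate $t$, we obtain
\begin{equation}
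\label{eq:near}
y,y'\in\calP,\quad d(y,y')\le2R\quad\Longrightarrow\quad\mathrm{dist}_\Gamma\big(v(y)_t,v(y')_t\big)<4R .
\end{equation}

\paragraph{Step 3: Define the weights.}
For $e\in E(\Gamma)$, put
\[
f_{x,t}(e)=\max\Big\{0,\ 1-\tfrac1R\min\{d(x,y):y\in\calP,\ v(y)_t\in e\}\Big\},
\]
where an empty minimum is $+\infty$. Properties~2 and~3 are immediate. Each edge in the support of $f_{x,t}$ has an endpoint $v(y)_t$ with $d(x,y)<R$. By~\eqref{eq:near}, the support lies in a ball of radius $4R$ in $\Gamma$. Such a ball induces a tree by the girth assumption, which gives property~1.
\end{proof}

\subsection{Sharing a Quantum Register Among Records}

Next we spread $\calL$ over many users, so that no single record has much influence on it. A quantum error-correcting code does this, but its states are entangled. For case (P) we use an encoding whose states are approximated by signed averages of product states.

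\begin{lemma}[Shared register]
\label{lem:encoding}
Let $\calL$ be any Hilbert space, and let $m$ exceed an absolute constant. Put $\lambda=4/\sqrt m$ in case \textup{(P)} and $\lambda=60/m$ in case \textup{(G)}. There are a record space $\calR$, an isometry $U:\calL\to\calR^{\otimes m}$, and a positive unital map $\Phi$ from operators on $\calL$ to operators on $\calR^{\otimes m}$, such that:
\begin{enumerate}
\item $U^\dagger\Phi(Y)U=Y$ for all $Y$.
\item If $Y$ is traceless and Hermitian with $\|Y\|\le1$, then for each $j$, $\Phi(Y)$ is within $\lambda$ in norm of a Hermitian operator acting trivially on record $j$.
\item There are a finitely supported random variable $\omega$, a real function $g$ with $|g|\le81/\zeta$, and states $\Psi(\psi,\omega)$ on $\calR^{\otimes m}$ such that, for every unit vector $\psi\in\calL$,
\begin{equation}
\label{eq:decoy}
0\preceq\E_\omega\big[g(\omega)\Psi(\psi,\omega)\big]-U\proj\psi U^\dagger\preceq\zeta\,\E_\omega\Psi(\psi,\omega).
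\end{equation}
In case \textup{(P)}, every $\Psi(\psi,\omega)$ is a product state.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Case (P).}
Let $\calR=\C\ket\emptyset\oplus\calL$, and let $\{\ket k\}$ be an orthonormal basis of $\calL$. Define maps $\calR^{\otimes m}\to\calL\otimes\calR^{\otimes m}$ by
\[
A_j=\sum_k\ket k\otimes\big(\ket\emptyset\!\bra k\big)_j,\qquad A=\frac1{\sqrt m}\sum_{j=1}^mA_j,\qquad B=2A(I+A^\dagger A)^{-1}.
\]
Then $\|A_j\|=1$ and $\|B\|\le1$. Set
\[
U\ket\psi=\frac1{\sqrt m}\sum_j\ket\emptyset^{\otimes(j-1)}\ket\psi\ket\emptyset^{\otimes(m-j)},\qquad
\Phi(Y)=B^\dagger(Y\otimes I)B+\tr(Y)(I-B^\dagger B).
\]
We have $AU\ket\psi=\ket\psi\ket\emptyset^{\otimes m}$ and $A^\dagger AU=U$. Hence $BU=AU$, which gives property~1.

The operator $B$ is the lower left block of $(\hat A+\mathrm iI)^{-1}+(\hat A-\mathrm iI)^{-1}$, where $\hat A=\left(\begin{smallmatrix}0&A^\dagger\\A&0\end{smallmatrix}\right)$. Let $B'$ be defined like $B$, with the $j$th term of $A$ omitted. The resolvent identity gives $\|B-B'\|\le2/\sqrt m$. The operator $B'^\dagger(Y\otimes I)B'$ acts trivially on record $j$, and property~2 follows.

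Let $\mu_0=\zeta/9$ and $\omega=(\mu,\varphi)$. Here $\mu$ is uniform on $\{0,\mu_0,1\}$, and $\varphi$ is an independent uniform $(m+1)$th root of unity. Let $\Psi(\psi,\omega)$ be the pure product state with vector
\[
Z_\mu^{-1/2}\big(\ket\emptyset+\varphi\sqrt{\mu/m}\,\ket\psi\big)^{\otimes m},\qquad Z_\mu=(1+\mu/m)^m\le e .
\]
Averaging over $\varphi$ removes the cross terms between different numbers of non-empty records. The result is $Z_\mu^{-1}\sum_{k=0}^m\mu^k\Theta_k$, where the $\Theta_k\succeq0$ do not depend on $\mu$, and $\Theta_1=U\proj\psi U^\dagger$.

Let $g$ equal $-3/\mu_0$, $3Z_{\mu_0}/\mu_0$ and $0$ when $\mu$ equals $0$, $\mu_0$ and $1$, respectively. Then
\[
\E[g\Psi]-\Theta_1=\sum_{k\ge2}\mu_0^{k-1}\Theta_k\preceq\mu_0\sum_k\Theta_k\preceq3e\mu_0\,\E\Psi\preceq\zeta\,\E\Psi ,
\]
where the second inequality uses the contribution of $\mu=1$ to $\E\Psi$. This is property~3.

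\medskip\noindent\textbf{Case (G).}
For all large $m$ there is a stabilizer code on $m$ qubits that encodes at least one qubit and has distance at least $m/10$~\cite{CRSS97}. Take enough copies that $\calL$ embeds in the code space, and let $U$ be such an embedding. Record $j$ consists of the $j$th qubit of every copy. The \emph{weight} of a Pauli operator is the number of records on which it acts.

For each syndrome $y$, choose a Pauli operator $E_y$ with that syndrome and with minimum weight $|y|$, taking $E_0=I$. The isometries $U_y=E_yU$ have orthogonal ranges. With $\tau=\lfloor m/30\rfloor$ and $\pi_y=\max\{0,1-|y|/\tau\}$, set
\[
\Phi(Y)=\sum_y\pi_yU_yYU_y^\dagger+\tr(Y)\Big(I-\sum_y\pi_yU_yU_y^\dagger\Big).
\]
Property~1 holds because $\pi_0=1$.

A Pauli operator $P$ on record $j$ permutes the syndromes, $y\mapsto y'$, and $|y|$ and $|y'|$ differ by at most $1$. If $\pi_y$ or $\pi_{y'}$ is positive, then $E_{y'}^\dagger PE_y$ has zero syndrome and weight at most $2\tau<m/10$. It therefore acts as a scalar on the code, so $PU_yYU_y^\dagger P^\dagger=U_{y'}YU_{y'}^\dagger$. Thus $\|P\Phi(Y)P^\dagger-\Phi(Y)\|\le1/\tau\le60/m$ for $Y$ as in property~2. Averaging over all $P$ on record $j$ proves that property. For property~3, take $g=1$ and $\Psi=U\proj\psi U^\dagger$.
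\end{proof}

\subsection{Proof of the No-Go Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call an event \emph{rare} if its probability is at most $C'e^{-c'T}$ for some absolute constants $C',c'>0$.

\paragraph{Step 1: The two measurements.}
Let $R=\lceil8T/(\zeta\varepsilon)\rceil$, choose $\Gamma$ of girth greater than $8R+1$, and apply Lemma~\ref{lem:pointer}. Apply Lemma~\ref{lem:encoding} to $\calL=\C^{256}\otimes\C^{V(\Gamma)}$, with the least admissible $m$ for which $\lambda\le\zeta\varepsilon/4$.

The database has $n_0$ \emph{pointer users}, whose record spaces have the classical records as orthonormal bases, and $T$ blocks of $m$ users each. We have $n_0=O(256^TT/\varepsilon)$. Also $m=O(1/\varepsilon^2)$ in case (P) and $m=O(1/\varepsilon)$ in case (G). Hence $n_0+Tm\le n$ when $C$ is large. Any remaining users are given trivial records. Define
\[
M_{a_1\dots a_T}=I\otimes\bigotimes_{t=1}^T\frac{I+\nu\,\Phi(K_{a_t})}{32},\qquad
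N_{b_1\dots b_T}=\sum_x\proj x\otimes\bigotimes_{t=1}^T\frac{I+\nu\,\Phi\big(Y_{b_t}(f_{x,t})\big)}{32}.
\]
To measure them jointly, read $x$ and apply $\{\nu\,\Phi(G^{f_{x,t}}_{ab})+\zeta I/32^2\}_{a,b}$ to block $t$. By Lemmas~\ref{lem:forest} and~\ref{lem:pointer}(1), this is a measurement with marginals $M$ and $N$. This proves item~2.

\paragraph{Step 2: Each measurement is private.}
Each numerator $F=I+\nu\Phi(\cdot)$ above satisfies $F\succeq\zeta I$. Hence, for Hermitian $F'$ and $\theta\le\zeta/2$,
\[
\|F'-F\|\le\theta\quad\Longrightarrow\quad e^{-2\theta/\zeta}F\preceq F'\preceq e^{2\theta/\zeta}F .
\]
For a user in block $t$, replace the $t$th factor using Lemma~\ref{lem:encoding}(2). Since $2\lambda/\zeta\le\varepsilon/2$, this gives~\eqref{eq:sandwich} for both measurements.

The measurement $M$ ignores the pointer users. For $N$ and a pointer user $j$, replace each $f_{x,t}$ by $f_{\tilde x,t}$, where $\tilde x$ is $x$ with record $j$ set to a fixed value. The resulting operator acts trivially on record $j$. By~\eqref{eq:lipschitz} and Lemma~\ref{lem:pointer}(2), each of the $T$ numerators moves by at most $2/R$. Since $4T/(\zeta R)\le\varepsilon/2$, we again obtain~\eqref{eq:sandwich}. This proves item~1.

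\paragraph{Step 3: A random pair of neighbors.}
A \emph{probe} is a random vector $\ket\psi=\ket\phi\otimes\ket\chi$ in $\C^{256}\otimes\C^2$, together with the choices that produce it. Pick $\kappa\in\Z_{16}$ uniformly, and pick $\phi$ uniformly from a fixed orthonormal eigenbasis of $\gamma_\kappa$. Independently, pick $\chi$ uniformly from $\{0,1,+,-\}$.

Say that a function $h$ of the probe \emph{represents} an operator $O$ if $\E[h\proj\psi]=O/512$. Put
\[
h_l=16\,\one[\kappa=l]\bra\phi\gamma_\kappa\ket\phi,\qquad\xi=2\big(\one[\chi=+]-\one[\chi=-]\big).
\]
A direct computation gives the following table, where $q\in\{0,1\}$:
\[
\begin{array}{c|cccc}
\text{function}&1&h_l&h_l\,\xi&2\cdot\one[\chi=q]\\\hline
\text{operator represented}&I&\gamma_l\otimes I&\gamma_l\otimes X&I\otimes\proj q
\end{array}
\]

Now choose independently a uniform $x\in\calP$, a uniform $\bi\in\Z_{16}^T$, probes $\psi_1,\dots,\psi_T$, and copies $\omega_1,\dots,\omega_T$ of $\omega$. Let $x'=x^{\bi}$. Let $J_t:\C^{256}\otimes\C^2\to\calL$ be the isometry that is the identity on the first factor and maps
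\[
\ket0\mapsto\ket{v(x)_t},\qquad\ket1\mapsto\ket{v(x')_t}.
\]
Put $g_t=g(\omega_t)$ and $\Psi_t=\Psi(J_t\psi_t,\omega_t)$, and define
\[
\rho=\proj x\otimes\Psi_1\otimes\cdots\otimes\Psi_T,\qquad\sigma=\proj{x'}\otimes\Psi_1\otimes\cdots\otimes\Psi_T .
\]
These are always neighbors in $\calS$. All probabilities below include these random choices.

Fix $x$ and $\bi$, and suppose that $h$ represents $O$ and $|h|\le H$. Then~\eqref{eq:decoy} gives
\begin{equation}
\label{eq:represent}
\E\big[g_t\,h(\psi_t)\,\Psi_t\big]=\tfrac1{512}\,UJ_tOJ_t^\dagger U^\dagger+\Delta,\qquad\pm\Delta\preceq\zeta H\,\E\Psi_t .
\end{equation}
Taking $h=1$ and the trace shows that $|\E g_t-1|\le\zeta$.

Given outputs $a_t=(l_t,s_t)$ and $b_t=(z_t,r_t)$, define
\begin{align*}
\alpha_t&=g_t\,\big(1-s_th_{l_t}(\psi_t)\big),\\
\beta_t&=g_t\,r_t\,h_{z_t+i_t}(\psi_t)\,\xi(\psi_t),\\
F_{q,t}&=2g_t\,\one[\chi_t=q]\,\one[l_t-z_t=i_t]\qquad(q=0,1).
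\end{align*}
These variables are bounded by an absolute constant. A bar denotes the average over $t$. Informally, $\bar\alpha$ checks the first marginal and $\bar\beta$ checks the second. The statistic $\bar F_q$ measures how often the plaintext names the chosen edge when the probe sits at endpoint $q$.

\paragraph{Step 4: Accurate marginals pass two tests.}
Define the events
\[
\mathcal E_1=\{\bar\alpha\le19\zeta\},\qquad\mathcal E_2=\{\bar\beta\ge\tfrac18-34\zeta\}.
\]
Given the random choices, $\mathcal E_1$ depends only on the first output and $\mathcal E_2$ only on the second.

Suppose that $M$ is measured on $\rho$. Given $x$ and $\bi$, the $\alpha_t$ are independent. Apply~\eqref{eq:represent} to each outcome, with $H=17$, and use Lemma~\ref{lem:encoding}(1). The effects sum to the identity, so the terms $\Delta$ contribute at most $17\zeta$ in total. Thus
\[
\E\alpha_t\le\sum_{l,s}\tr\Big[\frac{I+\nu s\gamma_l}{32}\,(I-s\gamma_l)\Big]+17\zeta=18\zeta .
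\]
Suppose instead that $N$ is measured on $\rho$. By Lemma~\ref{lem:pointer}(3), we have $J_t^\dagger Y_{(z,r)}(f_{x,t})J_t=\frac r8\gamma_{z+i_t}\otimes X$. The same argument with $H=32$ gives
\[
\E\beta_t\ge\sum_{z,r}\tr\Big[\frac{I+\frac{\nu r}8\,\gamma_{z+i_t}\otimes X}{32}\;r\,\gamma_{z+i_t}\otimes X\Big]-32\zeta=\frac\nu8-32\zeta\ge\frac18-33\zeta .
\]
By Azuma--Hoeffding, failure of $\mathcal E_1$ under $M$ and failure of $\mathcal E_2$ under $N$ are both rare.

From now on, $G$ is an arbitrary measurement with two outputs of the above form. Write $\Pr_\rho$ and $\Pr_\sigma$ for probabilities when $G$ is applied to $\rho$ and to $\sigma$. If $G$ is $(\eta_1,\eta_2)$-accurate on $\calS$, then
\begin{equation}
\label{eq:complete}
\Pr\nolimits_\rho[\mathcal E_1\cap\mathcal E_2]\ge1-\eta_1-\eta_2-C'e^{-c'T}.
\end{equation}
The remaining steps do not use accuracy.

\paragraph{Step 5: The output cannot name an edge that the input does not determine.}
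Condition on $x$, on all probes and all $\omega_t$, and on the colors $i_t$ for which $\chi_t\ne0$. If $\chi_t=0$, then $J_t\psi_t=\ket{\phi_t}\otimes\ket{v(x)_t}$ does not depend on $i_t$. So $\rho$ is now determined. The remaining colors are therefore independent and uniform, even after conditioning on the output of $G$ on $\rho$.

Each remaining color equals $l_t-z_t$ with probability $1/16$. We apply Azuma--Hoeffding first to these colors and then to the independent variables $g_t\one[\chi_t=0]$. Outside a rare event,
\begin{equation}
\label{eq:F0}
\bar F_0\le\frac1{8T}\sum_tg_t\one[\chi_t=0]+\zeta\le\frac1{32}+3\zeta\qquad\text{under }\Pr\nolimits_\rho .
\end{equation}
By Lemma~\ref{lem:pointer}(4), $x'$ is also uniform on $\calP$ and independent of $\bi$. The same argument with the two endpoints exchanged shows that, outside a rare event,
\begin{equation}
\label{eq:F1}
\bar F_1\le\frac1{32}+3\zeta\qquad\text{under }\Pr\nolimits_\sigma .
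\end{equation}

\paragraph{Step 6: Passing both tests forces the output to name the edge.}
Work under $\Pr_\rho$. Condition on $x$, on $\bi$, and on the entire output $o$ of $G$. Put
\[
V_t=64\alpha_t-\beta_t+2F_{0,t}+\tfrac12F_{1,t}+\tfrac1{128}g_t .
\]
Then $V_t=g_th(\psi_t)$ for a fixed function $h$ with $|h|\le1125$. This function represents the operator $W\succeq0$ of Lemma~\ref{lem:witness} with $(l,s,l',r)=(l_t,s_t,z_t+i_t,r_t)$. By~\eqref{eq:represent},
\[
\Xi_t:=\E\big[(V_t+1125\zeta)\Psi_t\big]\succeq0 ,
\]
where the expectation uses the original distribution of $(\psi_t,\omega_t)$.

Reveal the pairs $(\psi_t,\omega_t)$ in order. By Bayes' rule, the conditional expectation of $V_t+1125\zeta$, given $o$ and the earlier pairs, is a positive multiple of
\[
\Tr\Big[G_o\Big(\proj x\otimes\Psi_1\otimes\cdots\otimes\Psi_{t-1}\otimes\Xi_t\otimes\E\Psi_{t+1}\otimes\cdots\otimes\E\Psi_T\Big)\Big]\ge0 .
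\]
By Azuma--Hoeffding, $\bar V\ge-1126\zeta$ outside a rare event. The bound is uniform in $x,\bi,o$, so we may remove the conditioning. Also $\bar g\le1+2\zeta$ outside a rare event. When these two bounds, the bound~\eqref{eq:F0}, and the events $\mathcal E_1$ and $\mathcal E_2$ all hold,
\[
\tfrac12\bar F_1=\bar V+\bar\beta-64\bar\alpha-2\bar F_0-\tfrac1{128}\bar g\ \ge\ \tfrac18-\tfrac1{16}-\tfrac1{128}-2400\zeta\ >\ \tfrac1{32}.
\]
Therefore $\Pr_\rho[\mathcal E_1\cap\mathcal E_2]\le\Pr_\rho[\bar F_1>\frac1{16}]+C'e^{-c'T}$.

\paragraph{Step 7: Apply privacy.}
Suppose that $G$ is $(\varepsilon',\delta')$-QDP on $\calS$. For fixed random choices, $\{\bar F_1>\frac1{16}\}$ is a set of outputs, and $\rho\sim\sigma$. Apply the privacy inequality to this set and average over the choices. By~\eqref{eq:F1}, the event is rare under $\Pr_\sigma$. After adjusting the constants, we obtain
\begin{equation}
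\label{eq:sound}
\Pr\nolimits_\rho[\mathcal E_1\cap\mathcal E_2]\le\delta'+C'e^{\varepsilon'-c'T}.
\end{equation}
Together with~\eqref{eq:complete}, this proves~\eqref{eq:main}.
\end{proof}

\begin{corollary}[Only one of $k$ measurements can be run]
\label{cor:k}
For every $k\ge2$ and all $\varepsilon,\varepsilon',\theta>0$, there are $k$ compatible $(\varepsilon,0)$-QDP measurements with the following property. If a measurement is $(\eta_1,\dots,\eta_k)$-accurate and $(\varepsilon',\delta')$-QDP on product databases, then
\[
\sum_{u=1}^k(1-\eta_u)\le1+\binom k2\delta'+\theta .
\]
\end{corollary}

\begin{proof}
We may assume $\varepsilon\le1$. For each pair $u<u'$, place a copy of the construction for case (P) on its own set of users. Give its $M$ to index $u$ and its $N$ to index $u'$. Let measurement $u$ be the tensor product of its $k-1$ parts. These measurements are compatible and satisfy~\eqref{eq:sandwich}.

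Draw the databases $\rho$ of Step~3 independently for all copies. Let $\mathcal A_u$ be the event that output $u$ passes all of its $k-1$ tests. Step~4 gives $\Pr[\mathcal A_u]\ge1-\eta_u-kC'e^{-c'T}$. Fixing the inputs of all copies except the one for $(u,u')$, and applying~\eqref{eq:sound}, gives $\Pr[\mathcal A_u\cap\mathcal A_{u'}]\le\delta'+C'e^{\varepsilon'-c'T}$. Now use
\[
\sum_u\Pr[\mathcal A_u]\le1+\sum_{u<u'}\Pr[\mathcal A_u\cap\mathcal A_{u'}]
\]
and take $T$ large.
\end{proof}

\begin{remark}[Where the quantum structure enters]
The exposed user holds a classical record, and $M$ does not depend on that record at all. Classically, the curator could sample the two outputs independently, and this choice of coupling would need no further access to the data. Here the effects of $M$ and $N$ do not commute. Lemma~\ref{lem:witness} forces every joint measurement to correlate its outputs at one end of each edge or the other. The proof shows that the choice of end must be sensitive to individual records.
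\end{remark}

\section{When a Private Joint Implementation Exists}
\label{sec:positive}

\subsection{Composition Below the Thresholds}

The following proposition is included to show that the scales in Theorem~\ref{thm:main} are correct. Its second part follows the principle that privacy implies gentleness, proved for product measurements in~\cite[Theorem~5]{AR19}. We give a direct argument based on a Kantorovich-type inequality.

\begin{proposition}
\label{prop:small}
Let $M$ and $N$ be $(\varepsilon,0)$-QDP measurements on $n$ records, not assumed to be compatible.
\begin{enumerate}
\item If $\varepsilon\le1/(8n)$, they have an exact joint measurement that is $(4\varepsilon,0)$-QDP.
\item On product databases, the measurement $G_{ab}=\sqrt{M_a}\,N_b\sqrt{M_a}$ is $(0,\varepsilon\sqrt n)$-accurate and $\big(2\varepsilon,(1+e^{2\varepsilon})\varepsilon\sqrt n\big)$-QDP.
\end{enumerate}
\end{proposition}

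\begin{proof}
(1) Let $p_a=\tr M_a$ and $q_b=\tr N_b$. Applying~\eqref{eq:necessary} to all records, with maximally mixed $\tau_j$, gives $e^{-1/8}p_aI\preceq M_a\preceq e^{1/8}p_aI$, and likewise for $N_b$. Put
\[
G_{ab}=q_bM_a+p_aN_b-p_aq_bI\ \succeq\ \tfrac34p_aq_bI .
\]
This measurement has the correct marginals. For neighbors $\rho\sim\sigma$,
\[
|\Tr G_{ab}(\rho-\sigma)|\le2e^{1/8}\varepsilon\,p_aq_b\le4\varepsilon\,\Tr(G_{ab}\sigma).
\]

(2) Fix a product database $\rho$, and define $\mathsf E_j$ using $\tau_j=\rho_j$. Fix an outcome $a$ with $p=\Tr(M_a\rho)>0$. Let $Y_0=M_a$ and $Y_j=\mathsf E_j(Y_{j-1})$, so that $Y_n=pI$. By~\eqref{eq:necessary}, $e^{-\varepsilon}Y_j\preceq Y_{j-1}\preceq e^\varepsilon Y_j$. In particular, every $Y_j$ is invertible.

The operator $S=Y_j^{-1/2}Y_{j-1}Y_j^{-1/2}$ satisfies $\mathsf E_j(S)=I$ and $S+S^{-1}\preceq2\cosh(\varepsilon)I$. Hence
\[
\mathsf E_j(Y_{j-1}^{-1})\preceq(2\cosh\varepsilon-1)\,Y_j^{-1}\preceq e^{\varepsilon^2}Y_j^{-1}.
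\]
Iterating gives $\Tr(\rho M_a^{-1})\le e^{n\varepsilon^2}/p$. By Jensen's inequality, $\Tr(\rho\sqrt{M_a})\ge e^{-n\varepsilon^2/2}\sqrt p$. So a purification of $\rho$ has overlap at least $e^{-n\varepsilon^2/2}$ with its image under $\sqrt{M_a/p}$. The post-measurement state is therefore within trace distance $(1-e^{-n\varepsilon^2})^{1/2}\le\varepsilon\sqrt n$ of $\rho$.

It follows that the output of $G$ is within total variation distance $\varepsilon\sqrt n$ of independent samples from $M$ and $N$. Independent samples obey the $(2\varepsilon,0)$ privacy inequality, and both claims follow.
\end{proof}

\subsection{Composition for Two Yes/No Measurements}

Two binary measurements form the scenario in which compatibility is governed by the CHSH inequality~\cite{WPF09}. Here a joint measurement can be chosen stably, because the relevant constraints lie along a line instead of a branching tree.

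\begin{theorem}[Two compatible bits compose]
\label{thm:bits}
Let $M$ and $N$ be compatible $(\varepsilon,0)$-QDP measurements with two outcomes each, and let $\eta\in(0,\frac12)$. There is a measurement that is $(2\eta,2\eta)$-accurate and $(O(\varepsilon/\eta^3),0)$-QDP on all databases. The implied constant is absolute.
\end{theorem}

\begin{proof}
Write $M_\pm=(I\pm A_1)/2$ and $N_\pm=(I\pm A_2)/2$, and let $K_\pm=(A_1\pm A_2)/2$. The joint measurements of $M$ and $N$ are exactly
\begin{equation}
\label{eq:bits}
G_{s,r}=\tfrac12(Y_{sr}+sK_{sr}),\qquad\text{where}\quad Y_+\succeq\pm K_+,\quad Y_-\succeq\pm K_-,\quad Y_++Y_-=I .
\end{equation}

\paragraph{Step 1: A canonical solution.}
Let $B_k=(1-\eta)K_+$ for odd $k$ and $B_k=(1-\eta)K_-$ for even $k$. Let $H_k$ be the $k\times k$ Hermitian block tridiagonal matrix with diagonal blocks $I$ and off-diagonal blocks $B_1,\dots,B_{k-1}$. By compatibility, a solution of~\eqref{eq:bits} exists, and it satisfies $\left(\begin{smallmatrix}Y_\pm&K_\pm\\K_\pm&Y_\pm\end{smallmatrix}\right)\succeq0$. Adding these matrices alternately along the diagonal shows that $H_k\succeq\eta I$.

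Define the Schur complements $F_1=I$ and $F_{k+1}=I-B_kF_k^{-1}B_k$. Then $F_k^{-1}$ is the last diagonal block of $H_k^{-1}$, so $F_k\succ0$. Moreover,
\[
\begin{pmatrix}F_k&B_k\\B_k&I-F_{k+1}\end{pmatrix}\succeq0,\qquad\text{and hence}\qquad\tfrac12(I+F_k-F_{k+1})\succeq\pm B_k .
\]
Let $L=\lceil1/\eta\rceil$. Let $Y'_+$ and $Y'_-$ be the averages of $\frac12(I+F_k-F_{k+1})$ over the odd and the even $k\in\{1,\dots,2L\}$, respectively. Their sum telescopes:
\[
Y'_++Y'_-=I+\frac{F_1-F_{2L+1}}{2L}\preceq(1+\eta)I .
\]
Define
\[
G'_{s,r}=\frac{1-2\eta}2\big(Y'_{sr}+s(1-\eta)K_{sr}\big)+\frac14\big(I-(1-2\eta)(Y'_++Y'_-)\big).
\]
This is a measurement with $G'_{s,r}\succeq\frac\eta4I$. Its marginals are $M$ and $N$ with each $A_i$ scaled by $(1-2\eta)(1-\eta)$. Each marginal error is thus at most $3\eta/2$.

\paragraph{Step 2: Stability.}
Consider two compatible pairs $(A_1,A_2)$ that are within $\theta$ of each other in norm. Their matrices $H_k$ differ by at most $2\theta$. The inverses have norm at most $1/\eta$ and differ by at most $2\theta/\eta^2$. Since $F_{k+1}=I-B_k(H_k^{-1})_{kk}B_k$, the operators $F_k$ differ by $O(\theta/\eta^2)$, uniformly in $k$. The same then holds for $G'_{s,r}$.

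Fix a user $j$. The pair $(\mathsf E_jA_1,\mathsf E_jA_2)$ is compatible, because $\mathsf E_j$ is positive and unital. By privacy, it is within $2\varepsilon$ of $(A_1,A_2)$. Step~1 applied to this pair gives operators that act trivially on record $j$. For neighbors at $j$ we therefore have $|\Tr G'_{s,r}(\rho-\sigma)|=O(\varepsilon/\eta^2)$. Dividing by $\Tr(G'_{s,r}\sigma)\ge\eta/4$ completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Privacy of two measurements, even together with their compatibility, does not allow a quantum database to be reused privately. The failure affects every implementation. It requires neither quantum outputs nor entangled databases, and it is as severe as the trivial upper bound permits. It begins at $\varepsilon\asymp n^{-1/2}$ on product databases and at $\varepsilon\asymp n^{-1}$ in general. Above these scales, a composition theorem for a shared input must assume something further about the mechanisms, as Theorem~\ref{thm:bits} does.

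Some questions remain. Our records have very large dimension and our constants are far from optimized, so it would be interesting to find a natural example on qubit records. We do not know the smallest numbers of outcomes for which composition fails. We also do not know whether the forced loss $\varepsilon'$ can grow faster than $\log n$ at constant accuracy. Finally, Proposition~\ref{prop:small}(2) gives only approximate privacy, so the question of~\cite{AR19} for pure privacy on product databases with $\varepsilon\ll n^{-1/2}$ is not settled here.

\begin{thebibliography}{NBHWX26}

\bibitem[AGS12]{AGS12}
G.~Arzhantseva, E.~Guentner, and J.~\v{S}pakula.
Coarse non-amenability and coarse embeddings.
\emph{Geometric and Functional Analysis}, 22, 2012.

\bibitem[AN26]{AN26}
D.~Alabi and T.~Nuradha.
When does quantum differential privacy compose?
arXiv:2601.00337, 2026.

\bibitem[And73]{And73}
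T.~Ando.
Structure of operators with numerical radius one.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 34, 1973.

\bibitem[AR19]{AR19}
S.~Aaronson and G.~N. Rothblum.
Gentle measurement of quantum states and differential privacy.
In \emph{STOC}, 2019. Full version: arXiv:1904.08747.

\bibitem[AS16]{AS16}
N.~Alon and J.~H. Spencer.
\emph{The Probabilistic Method}. Wiley, 4th edition, 2016.

\bibitem[BNL26]{BNL26}
S.~Bhalerao, T.~Nuradha, and F.~Leditzky.
High quantum local differential privacy breaks entanglement.
arXiv:2609.13418, 2026.

\bibitem[CRSS97]{CRSS97}
A.~R. Calderbank, E.~M. Rains, P.~W. Shor, and N.~J.~A. Sloane.
Quantum error correction and orthogonal geometry.
\emph{Physical Review Letters}, 78:405, 1997.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem[ES63]{ES63}
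P.~Erd\H{o}s and H.~Sachs.
Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl.
\emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12, 1963.

\bibitem[GHKPU23]{GHKPU23}
O.~G\"uhne, E.~Haapasalo, T.~Kraft, J.-P. Pellonp\"a\"a, and R.~Uola.
Incompatible measurements in quantum information science.
\emph{Reviews of Modern Physics}, 95, 2023. arXiv:2112.06784.

\bibitem[GQ26]{GQ26}
J.~Guan and Y.~Qin.
Parallel composition of quantum differential privacy: The role of measurement restrictions.
arXiv:2612.30440, 2026.

\bibitem[HP93]{HP93}
U.~Haagerup and G.~Pisier.
Bounded linear operators between $C^*$-algebras.
\emph{Duke Mathematical Journal}, 71, 1993.

\bibitem[HRF23]{HRF23}
C.~Hirche, C.~Rouz\'e, and D.~Stilck Fran\c{c}a.
Quantum differential privacy: An information theory perspective.
\emph{IEEE Transactions on Information Theory}, 69, 2023. arXiv:2202.10717.

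\bibitem[Hwa03]{Hwa03}
W.-Y. Hwang.
Quantum key distribution with high loss: Toward global secure communication.
\emph{Physical Review Letters}, 91:057901, 2003.

\bibitem[Kav12]{Kav12}
A.~S. Kavruk.
The weak expectation property and Riesz interpolation.
Preprint, 2012.

\bibitem[LGY26]{LGY26}
C.~Li, J.~Guan, and M.~Ying.
Entanglement-assisted quantum differential privacy.
arXiv:2611.25775, 2026.

\bibitem[NBHWX26]{NBHWX26}
T.~Nuradha, S.~Bhalerao, C.~Hirche, M.~M. Wilde, and M.~Xu.
Super-multiplicativity of the noncommutative minimum and applications to quantum privacy and hypothesis testing.
arXiv:2611.30038, 2026.

\bibitem[WPF09]{WPF09}
M.~M. Wolf, D.~P\'erez-Garc\'ia, and C.~Fern\'andez.
Measurements incompatible in quantum theory cannot be measured jointly in any other no-signaling theory.
\emph{Physical Review Letters}, 103:230402, 2009.

\bibitem[ZY17]{ZY17}
L.~Zhou and M.~Ying.
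Differential privacy in quantum computation.
In \emph{IEEE Computer Security Foundations Symposium}, 2017.

\end{thebibliography}

\end{document}
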